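\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Zd}{\mathbb Z^D}
\newcommand{\X}{\mathcal X}
\newcommand{\Ed}{\mathcal E}

\begin{document}

\title{Non-locality and first order transitions\\ in diluted multi-spin glasses with random signs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that independent symmetric signs do not make the free energy of a diluted spin glass a function of the local structure of its graph. For the $\pm J$ $p$-spin model and for $K$-SAT, with $p,K\ge3$, we construct pairs of bounded degree hypergraphs that have the same neighbourhoods up to an arbitrary radius, but whose quenched free energy densities stay apart at low temperature. These hypergraphs contain short loops. For the $p$-spin model the proof rests on an exact mapping to a lattice gas. The mapping also yields, in every dimension $D\ge3$, periodic finite range models with independent symmetric couplings and a first order transition. When the couplings have two different moduli, the transition can be driven by temperature and has a latent heat.
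\end{abstract}

\section{Introduction}

The cavity method computes the free energy of a diluted spin glass from local data: the law of the couplings and the statistics of the neighbourhood of a spin \cite{MP}. The rest of the graph enters only through cavity fields, which are fixed self-consistently.

On random graphs this prescription now has a firm basis. Guerra's interpolation \cite{Guerra} was adapted to Poissonian graphs in \cite{FL,PT}. Franz, Leone and Toninelli \cite{FLT} treated general degree distributions. They obtained replica bounds for the $p$-spin and $K$-SAT models of even arity by trading each clause for fields on its own spins, and they approached the thermodynamic limit by cutting and pasting clauses. These arguments were developed in \cite{Salez,LO,CP}. In the Poissonian case the hierarchical bounds have recently been proved to be exact \cite{Pan,OAI}.

Two sources of randomness are used in all these works, the graph and the signs of the couplings. The compensation of \cite{FLT} is done clause by clause, and its authors observe that their formulae point towards the analysis of single samples. One is led to ask whether the randomness of the graph is needed. Suppose that the graph is fixed and only the signs are random. Is the quenched free energy still determined by the local structure?

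Such locality is known at high temperature \cite{BCKL}, for ferromagnets on locally tree-like graphs \cite{DM}, and under the spectral condition of Montanari and Ren \cite{MR}. The standard example in which it fails, also used in \cite{MR}, is the antiferromagnet, which is unfrustrated on a bipartite graph and frustrated on a random one. That example depends on a choice of signs. Once the signs are drawn by fair coins, the law of the energy landscape is invariant under every spin flip, and no configuration can be planted in the graph. Indeed, Marinari, Mourrat and Parisi \cite{MMP} prove that for pair interactions in zero field all vertex-transitive graphs of large degree, bipartite or not, have nearly the Sherrington--Kirkpatrick free energy.

In this paper we show that the answer is nevertheless negative, for both models of \cite{FLT} and every arity from three on. Two hypergraphs can have identical neighbourhoods of any prescribed radius, while their expected minimal numbers of violated clauses are extensive and differ by an arbitrarily large factor. The same construction gives a three-dimensional short range model, with independent symmetric couplings, whose quenched free energy has a first order singularity. We know of no earlier proof of either statement. We also show that the quenched free energy can reproduce, to any accuracy, that of any model with bounded pair interactions on a bounded degree graph, and that the averaged ground state energy is NP-hard to approximate.

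The idea is that a group of spins has a property which no spin flip can randomize: it can be rigid or it can be free. We build blocks that are rigid in their ground state and that can meet any demand of their neighbours at the price of one violated clause. Adjacent rigid blocks usually disagree, so rigid blocks behave as hard-core particles. The blocks use a classical fact of coding theory, that all non-zero words of the simplex code have the same weight \cite{MS}. Encoding one model in another by gadgets is familiar when the couplings can be chosen \cite{Barahona,DC}. Here their signs cannot be chosen.

Our hypergraphs contain short loops, so the results do not conflict with those on random graphs. They say nothing about pair interactions, locally tree-like hypergraphs or Gaussian couplings.

Section 2 defines the models and states the results. Section 3 introduces the blocks and derives the lattice gas representation. Section 4 proves non-locality, and Section 5 the first order transition. Section 6 draws further consequences. The blocks for $K$-SAT are built in Section 7, and Section 8 contains some conclusions.

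\section{Definition of the models, notations and results}

\subsection{The models}

A hypergraph $\X$ consists of $N$ Ising spins and $M$ clauses, each clause $\mu$ being a set $V_\mu$ of $p$ distinct spins. It is not random. The Hamiltonians of the $p$-spin model and of $K$-SAT, where we write $p$ for $K$, are
\begin{equation}
\mathcal H=-\sum_{\mu=1}^M J^\mu\prod_{i\in V_\mu}S_i,
\qquad
\mathcal H=\sum_{\mu=1}^M\ \prod_{i\in V_\mu}\frac{1+J^\mu_iS_i}{2}.
\end{equation}
The signs of the $J^\mu$, and the variables $J^\mu_i=\pm1$, are independent and uniform. The moduli $|J^\mu|$ are not random. In the \emph{$\pm J$ model} they all equal one.

\subsection{Notations}

\begin{itemize}
\item $E$ is the average over the signs, $Z=\sum_Se^{-\beta\mathcal H}$, and $F(\X)=-(\beta N)^{-1}E\log Z$.
\item $U(\X)$ is the minimal number of violated clauses. The minimum of $\mathcal H$ is $2U-M$ in the $\pm J$ model and $U$ in $K$-SAT. In both cases
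\begin{equation}\label{FU}
\frac{E\min\mathcal H}{N}-\frac{\log2}{\beta}\le F\le\frac{E\min\mathcal H}{N}.
\end{equation}
\item The factor graph joins each clause to its spins. Two hypergraphs are \emph{$R$-indistinguishable} if there is a bijection, from spins to spins and clauses to clauses, such that corresponding nodes have isomorphic rooted balls of radius $R$ in the factor graphs.
\item A hypergraph is \emph{periodic over $\Zd$} if it is translation invariant, with finitely many spins and clauses per cell. Its infinite volume free energy is the limit of $F$ for the clauses in a growing cube and the spins they contain.
\item $G=(V,\Ed)$ denotes an auxiliary hypergraph without isolated vertices. We reserve the words vertex and edge for $G$. A cover is a set of vertices that meets every edge, and $\tau(G)$ is the minimal size of a cover. If the degrees are at most $d$, then $|\Ed|\le d\,\tau(G)$.
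\end{itemize}

\subsection{The results}

\begin{theorem}\label{T1}
Let $p\ge3$ and $\gamma>1$, and consider either the $\pm J$ $p$-spin model or $K$-SAT with $K=p$. There are positive constants $c,\beta_0,\Delta$ such that, for every $R$, some pair $\X,\X'$ of $R$-indistinguishable hypergraphs with degrees at most $\Delta$ satisfies
\[
E\,U(\X)\ge\gamma\,E\,U(\X')\ge cN,
\qquad
F(\X)-F(\X')\ge c\quad\text{for all }\beta\ge\beta_0 .
\]
For the $p$-spin model, every spin can be taken to have degree two or three.
\end{theorem}

In the next statement the clauses form two periodic classes, with moduli $J_+$ and $J_-$. The infinite volume free energy is written $F(\beta,J_+,J_-)$, and it exists for the hypergraphs in question.

\begin{theorem}\label{T2}
Let $p\ge3$ and $D\ge3$, and consider the $p$-spin model.

(a) There is a periodic hypergraph over $\Zd$ such that, for all large enough $\beta$, the function $t\mapsto F(\beta,1+t,1-t)$ is not differentiable at $t=0$.

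(b) There is a periodic hypergraph over $\Zd$ with the following property. For every large enough $\beta_c$ there is $J>1$ such that $\beta\mapsto F(\beta,1,J)$ is not differentiable at $\beta_c$.
\end{theorem}

In (a) the $\pm J$ model itself lies on a first order transition at every low temperature. In (b) the internal energy jumps.

\begin{theorem}\label{T3}
Let $p\ge3$ and assume $\mathrm P\ne\mathrm{NP}$. For the $\pm J$ $p$-spin model, no polynomial time algorithm approximates $E\,U(\X)$ within a constant factor, even if all degrees are two or three. For $K$-SAT with $K=p$ there are $\Delta$ and $\gamma>1$ such that no polynomial time algorithm approximates $E\,U(\X)$ within the factor $\gamma$ on hypergraphs with degrees at most $\Delta$.
\end{theorem}

\section{Introducing the block models}

\subsection{The construction}

Fix $p\ge3$ and an integer $k\ge1$. From $G$ we build a $p$-spin hypergraph $\Phi(G)$ in two steps. The first step defines a system of parity checks, and the second realizes it with clauses of arity $p$.

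Give each edge of $G$ its own set of $k$ \emph{bits}. Let $P_v$ be the set of bits of the edges containing $v$, and put $r_v=|P_v|$. A \emph{point} is a pair $(v,u)$ with $u$ a non-empty subset of $P_v$. There are two kinds of \emph{checks}:
\begin{itemize}
\item the triples $\{(v,u),(v,u'),(v,u\triangle u')\}$, for distinct non-empty $u,u'\subset P_v$;
\item the pairs $\{(v_i,\{b\}),(v_{i+1},\{b\})\}$, $1\le i<h$, for each edge $\{v_1,\dots,v_h\}$, listed in a fixed order, and each of its bits $b$.
\end{itemize}
A point $(v,u)$ lies in at most $2^{r_v-1}+1$ checks.

For each $v$ choose an even integer $L_v\ge2^{r_v+1}$ and a modulus $J_v>0$. Unless we say otherwise, $L_v=2^{r_v+1}$ and $J_v=1$. Replace each point $(v,u)$ by a \emph{ring} of $L_v$ clauses of modulus $J_v$. Any two cyclically consecutive clauses of a ring are given one common new spin. Every clause now has two spins and needs $p-2$ more, which are supplied as follows.
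\begin{itemize}
\item For each check, reserve two clauses in the ring of each of its points, using different clauses for different checks. Create two bundles of $p-2$ spins. Put the first bundle in the first reserved clause of each of these rings, and the second bundle in the second.
\item An even number of clauses is left in each ring. Group them in pairs, and give each pair a common new bundle of $p-2$ spins.
\end{itemize}
This defines $\Phi(G)$. Each clause has exactly $p$ spins, and each spin has degree two or three. The rings of the points $(v,u)$ form the \emph{block} of $v$.

\subsection{The lattice gas representation}

Define
\begin{equation}\label{pi}
\pi_v=(\tanh\beta J_v)^{L_v2^{r_v-1}},\qquad
\lambda_v=\frac{\pi_v}{1-\pi_v},\qquad
Z_0=2^N\prod_\mu\cosh(\beta J^\mu)\prod_v(1-\pi_v).
\end{equation}
These quantities do not depend on the signs.

\begin{proposition}\label{P1}
There are functions $\eta_e\in\{0,1\}$ of the signs, $e\in\Ed$, independent and equal to one with probability $2^{-k}$, such that the partition function of $\Phi(G)$ is
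\begin{equation}\label{gas}
Z=Z_0\,\Xi,\qquad
\Xi=\sum_{I\subset V}\ \prod_{v\in I}\lambda_v\prod_{e\subset I}(2^k\eta_e).
\end{equation}
If only the blocks of a finite subset $V'\subset V$ are kept, the same formula holds with $V'$ in place of $V$.
\end{proposition}

\begin{proof}
Call a set of clauses even if every spin occurs in it an even number of times. The high temperature expansion reads
\[
Z=2^N\prod_\mu\cosh(\beta J^\mu)\sum_{\mathcal C\text{ even}}\ \prod_{\mu\in\mathcal C}\tanh(\beta J^\mu).
\]
The spins that link consecutive clauses force an even set to be a union of whole rings. Let $c(v,u)\in\{0,1\}$ indicate the rings in such a union. The union is even exactly when the sum of $c$ over every check vanishes modulo 2. The triples say that $c(v,\cdot)$ is linear over $\mathbb F_2$. The pairs say that $c(v,\{b\})$ is the same for all the vertices $v$ of the edge of $b$. Hence the even sets are in bijection with the sets $f$ of bits, through
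\[
c(v,u)=|u\cap f|\bmod2 .
\]
Write $\mathcal C_f$ for the even set corresponding to $f$.

If $f$ meets $P_v$, exactly half of the subsets of $P_v$ have odd intersection with $f$. So $\mathcal C_f$ contains $2^{r_v-1}$ rings of the block $v$ in this case, and none otherwise.

Let $s_b$ be the product of the signs over $\mathcal C_{\{b\}}$. Since $\mathcal C_f$ is the symmetric difference of the $\mathcal C_{\{b\}}$ with $b\in f$, its sign is $\prod_{b\in f}s_b$. The ring of a point $(v,\{b\})$ belongs to $\mathcal C_{\{b\}}$ and to no other $\mathcal C_{\{b'\}}$. Therefore the $s_b$ are independent uniform signs. The sum over even sets has become
\[
\sum_f\ \prod_{b\in f}s_b\prod_{v:\,f\cap P_v\ne\emptyset}\pi_v .
\]

Now let $I$ contain each $v$ independently with probability $\pi_v$. The last product is the probability that $I$ contains the edges of all the bits in $f$. Summing over $f$ at fixed $I$, we obtain
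\[
\sum_I\ \prod_{v\in I}\pi_v\prod_{v\notin I}(1-\pi_v)\prod_{e\subset I}\ \prod_{b\text{ of }e}(1+s_b).
\]
This is (\ref{gas}), with $\eta_e=1$ when all $k$ signs $s_b$ of $e$ are positive.

If some blocks are removed, the pair checks exclude from $f$ the bits of the edges not contained in $V'$. The rest of the argument is unchanged.
\end{proof}

We call the elements of $I$ \emph{particles}. An edge is \emph{hard} if $\eta_e=0$ and \emph{soft} otherwise. A hard edge cannot be fully occupied.

Two elementary facts will be used repeatedly. Suppose that the degrees of $G$ are at most $d$. Removing $v$ from $I$ divides a non-zero weight by at most $\lambda_v2^{kd}$. If $\Xi_{-v}$ is the partition function without $v$, it follows that
\begin{equation}\label{lip}
\Xi_{-v}\le\Xi\le(1+\lambda_v2^{kd})\,\Xi_{-v}.
\end{equation}
In particular, changing $\eta_e$ on one edge containing $v$ changes $\log\Xi$ by at most $\log(1+\lambda_v2^{kd})$.

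Next take all $J_v=1$ and let $\beta\to\infty$ at fixed $G$. Each $1-\pi_v$ is of order $e^{-2\beta}$, while $e^{-\beta M}Z$ is of order $e^{-2\beta U}$. By (\ref{gas}), $U$ is the minimal size of a set that meets all hard edges. Such a set becomes a cover of $G$ after adding one vertex for each soft edge. Consequently
\begin{equation}\label{cover}
(1-2^{-k}d)\,\tau(G)\le E\,U(\Phi(G))\le\tau(G).
\end{equation}

\section{The cut and paste procedure and the thermodynamic limit}

\subsection{Proof of Theorem \ref{T1}}

Let $G$ have edges of size $h$ and degrees at most $d$. We use three properties of $\Phi$.
\begin{itemize}
\item[(i)] The degrees of $\Phi(G)$ are bounded and $N\le C|V|$, with constants depending only on $p,d,h$.
\item[(ii)] $\frac12\tau(G)\le E\,U(\Phi(G))\le\frac32\tau(G)$.
\item[(iii)] Each spin and each clause is attached to a vertex or to an edge of $G$. Adjacent nodes of the factor graph are attached to equal or adjacent nodes of the incidence graph of $G$. A covering of $G$ induces a covering of $\Phi(G)$, if the arbitrary choices in the construction are copied from $G$.
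\end{itemize}
For the $p$-spin model, choose $k$ with $2^{-k}d\le\frac12$. Then (ii) follows from (\ref{cover}). For (iii), attach the spins of the pair checks to their edge and everything else to its block. For $K$-SAT, a construction with the same three properties is given in Section 7.

Fix an integer $h\ge6\gamma$. We first need hypergraphs $G$ without short cycles and without small covers. They come from the usual deletion argument \cite{EH}. Put $5^hn$ independent uniform $h$-sets on $n$ vertices. For large $n$, a given set of $\lceil n/4\rceil$ vertices contains no edge with probability at most $(1-5^{-h})^{5^hn}\le e^{-n}$. So, with probability tending to one, every such set contains an edge. The expected number of cycles of length at most $2R+2$ in the incidence graph stays bounded as $n\to\infty$.

Delete one vertex from each such cycle, and delete the fewer than $n/4$ vertices of degree above $d=4h5^h$. Edges containing a deleted vertex are removed. For large $n$ some outcome keeps at least $n/2$ vertices, and the complement of any cover has at most $n/4$ of them. Discarding isolated vertices, we obtain $G$ with
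\[
\tau(G)\ge|V|/2 .
\]
The degree bound $d$ does not depend on $R$.

Let $G_0$ consist of $h$ disjoint copies of $G$, on the vertex set $V\times\mathbb Z_h$. For each edge $\{v_1,\dots,v_h\}$ of $G$, cut its $h$ copies and paste the pieces into the edges
\[
\{(v_1,i+1),(v_2,i+2),\dots,(v_h,i+h)\},\qquad i\in\mathbb Z_h .
\]
Call the result $G_1$. Each of its edges meets $V\times\{0\}$. Also, a cover of $G_1$ projects onto a cover of $G$. Thus
\[
\tau(G_0)\ge h|V|/2,\qquad |V|/2\le\tau(G_1)\le|V| .
\]

Put $\X=\Phi(G_0)$ and $\X'=\Phi(G_1)$. By (iii), both are $h$-fold coverings of $\Phi(G)$. A ball of radius $R$ in $\Phi(G)$ lies over a subtree of the incidence graph of $G$, and both coverings are trivial over a tree. So every such ball lifts isomorphically, and $\X,\X'$ are $R$-indistinguishable. By (ii),
\[
E\,U(\X)\ge h|V|/4,\qquad |V|/4\le E\,U(\X')\le3|V|/2 .
\]
Together with (i), this proves the claim about $U$. The claim about $F$ follows from (\ref{FU}), after decreasing $c$, because $\X$ and $\X'$ have the same $N$ and $M$. \qed

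\medskip
Since the degrees are bounded, the neighbourhood statistics converge along a subsequence of values of $R$. Alternating between $\X$ and $\X'$ along it gives a locally convergent sequence of hypergraphs whose quenched free energy has no limit, for any $\beta\ge\beta_0$.

\subsection{The RS expression}

The representation also shows what happens to the replica symmetric bound. Take $k=1$ and a $d$-regular graph $G$. An occupied edge then has weight $1+s_e$, with $s_e$ a uniform sign. Trading the edges for independent fields, in the manner of \cite{FLT}, produces the variational term
\[
\mathcal P=E\log\Big(1+\lambda\prod_{l=1}^d(1+s_lx_l)\Big)-\frac d2\,E\log(1+s\,x_1x_2).
\]
Here the trial occupations $x_l\in[0,1)$ are i.i.d., and $E$ also averages over them. Only even powers of $x_1x_2$ survive in the last term, as in the Viana--Bray model. The RS bound would read $|V|^{-1}E\log\Xi\le\mathcal P$.

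Let $d=20$, and let $x_l$ equal $\lambda/(1+\lambda)$ with probability $1/4$ and zero otherwise. If some $l$ has $s_l=-1$ and $x_l\ne0$, then $\lambda\prod_l(1+s_lx_l)\le2^{19}$. Hence
\[
\mathcal P\le\Big[\Big(\frac78\Big)^{20}+\frac5{16}\Big]\log(1+\lambda)+20\log2\le0.39\log(1+\lambda)+20\log2 .
\]
If $G$ is bipartite, the subsets of one side give $|V|^{-1}\log\Xi\ge\frac12\log(1+\lambda)$. So at low temperature the bound fails for every bipartite $20$-regular $G$, however large its girth.

\section{A first order transition in dimension three and higher}

\subsection{The gas}

We choose $G$ so that (\ref{gas}) becomes a two-species gas of Widom--Rowlinson type \cite{WR}. At each site of $\Zd$ put $2D$ vertices of type $+$ and $2D$ vertices of type $-$. On each nearest neighbour bond put one vertex of each type. Join each vertex at a site $x$ to all the vertices of the opposite type that lie at $x$ or on a bond at $x$. The graph $G$ is $4D$-regular. Every edge involves exactly one site, to which we say it \emph{belongs}, and $12D^2$ edges belong to each site.

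Give the blocks of type $\pm$ the parameters $L_\pm$ and $J_\pm$, and make all choices periodically. Then $\Phi(G)$ is periodic over $\Zd$, and there are two fugacities $\lambda_\pm=e^{a_\pm}$. For cubes $\Lambda$, the limit
\[
P(a_+,a_-)=\lim_{\Lambda\uparrow\Zd}|\Lambda|^{-1}E\log\Xi_\Lambda
\]
exists. Indeed, by (\ref{lip}), removing vertices so as to split $\Lambda$ into independent cubes of side $\ell$ changes this ratio by $O(1/\ell)+o(1)$. For the same reason, modifications at the boundary do not affect the limit. The function $P$ is convex and symmetric. By Proposition \ref{P1}, $-\beta F$ is a positive multiple of $P(a_+,a_-)$ plus an analytic function of $(\beta,J_+,J_-)$.

\begin{proposition}\label{P2}
Let $D\ge3$ and let $k$ be large enough. Then, for all $a\ge k\log2$ and all real $t$,
\[
P(a+t,a-t)\ge P(a,a)+|t|/2 .
\]
\end{proposition}

\begin{proof}[Proof of Theorem \ref{T2}]
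By the proposition, $P$ has at $(a,a)$ a subgradient $(g,g')$ with $g-g'\ge\frac12$. By symmetry, $(g',g)$ is another one. Along a smooth curve through $(a,a)$ with velocity $(v_+,v_-)$, the right and left derivatives of $P$ therefore differ by at least $|v_+-v_-|/2$.

For (a), take $L_+=L_-$. At $t=0$ we have $a_+=a_-\ge k\log2$ if $\beta$ is large. The velocities $v_\pm$ are opposite and non-zero.

For (b), take $L_-=2L_+$. Put $\theta=\tanh\beta_c$ and define $J$ by $\tanh(\beta_cJ)=\sqrt\theta$. By (\ref{pi}), $a_+=a_-$ at $\beta_c$, and this value exceeds $k\log2$ when $\beta_c$ is large. Up to a common factor, the $\beta$-derivatives of $\log\pi_+$ and $\log\pi_-$ at $\beta_c$ are
\[
\frac{1-\theta^2}{\theta}\qquad\text{and}\qquad\frac{2J(1-\theta)}{\sqrt\theta}.
\]
They are equal only if $J=(1+\theta)/(2\sqrt\theta)=1+O(e^{-4\beta_c})$. But $J=1+(\log2+o(1))/(2\beta_c)$. So $v_+\ne v_-$ for large $\beta_c$.
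\end{proof}

The soft edges favour one type or the other locally, as a random field would. To prove Proposition \ref{P2} we use the method that Ding and Zhuang \cite{DZ} introduced for the random field Ising model: a Peierls transformation is applied to the configuration and to the disorder at the same time. Below, $c,C,C_1$ are positive constants depending only on $D$.

\subsection{The contour estimate}

Let $\lambda_+=\lambda_-=\lambda\ge2^k$. Consider the gas on the sites of a cube $\Lambda$ and on the bonds that touch it, with no $-$ particle allowed on the bonds leaving $\Lambda$. Write $W_\eta(I)$ for its weights, $\Xi(\eta)$ for its partition function and $\omega$ for its Gibbs measure.

A site of $\Lambda$ is \emph{plus} if it holds at least one $+$ particle. Sites outside $\Lambda$ are declared plus. A site is \emph{spoiled} if a soft edge belongs to it. Sites are spoiled independently, with probability at most $12D^22^{-k}$.

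Exchanging the two types permutes the edges that belong to a given site. For a finite $S\subset\Zd$, let $\eta^S$ be obtained from $\eta$ by applying this permutation at every site of $S$. The map $\eta\mapsto\eta^S$ is a measure preserving involution. Put
\[
Y_S=\frac{\log\Xi(\eta^S)-\log\Xi(\eta)}{\log\lambda}.
\]

Fix $o\in\Lambda$. Let $\mathcal A$ be the family of finite sets $A\ni o$ such that $A$ and its complement are both connected. For $A\in\mathcal A$, let $\partial A$ be the set of bonds leaving $A$, and let $B=B(A)$ be the set of their ends in $A$. Then $|B|\le|\partial A|\le2D|B|$. Let $s(A)$ count the spoiled sites at distance at most one from $B$.

\begin{lemma}\label{L1}
For every $\eta$,
\begin{equation}\label{peierls}
\omega(o\text{ is not plus})\le\sum_{A\in\mathcal A}2^{8D|B|}\,\lambda^{-|B|+C_1s(A)+Y_A}.
\end{equation}
\end{lemma}

\begin{proof}
Let $W_\eta(I)>0$, and suppose that $o$ is not plus. Take the connected component of $o$ among the sites that are not plus, and fill its holes. This gives a set $A\in\mathcal A$ contained in $\Lambda$. The inner end of each bond of $\partial A$ is not plus, and the outer end is plus. Call $x\in B$ \emph{clean} if neither $x$ nor any neighbour of $x$ is spoiled. Transform $I$ into $I'$ in three steps.
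\begin{enumerate}
\item Exchange the two types at the sites of $A$ and on the bonds with both ends in $A$.
\item For every $x\in B$, delete the $-$ particles at $x$ and on the bonds at $x$, and occupy all $2D$ vertices of type $+$ at $x$.
\item For every clean $x\in B$, occupy the $+$ vertex on each bond of $\partial A$ at $x$.
\end{enumerate}
The boundary condition is preserved.

We first compare the occupied edges. In $I'$, no edge belonging to a site of $B$ is occupied. An occupied edge belonging to $A\setminus B$ is the image of an occupied edge of $I$, and it has under $\eta^A$ the weight that the latter had under $\eta$. An occupied edge belonging to a site outside $A$ was already occupied in $I$. Indeed, step 3 creates none, since an unspoiled plus site holds no $-$ particle. Finally, the occupied edges that are lost are soft and belong to sites at distance at most one from $B$. There are at most $12D^2s(A)$ of them, each of weight $2^k\le\lambda$.

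We next count particles. Let $x\in B$ be clean. In $I$, the bonds of $\partial A$ at $x$ carry no $-$ particle. There are two cases.
\begin{itemize}
\item The site $x$ holds a $-$ particle in $I$. Then none of its bonds carries a $+$ particle. Step 2 at $x$ deletes nothing, and step 3 adds at least one particle.
\item The site $x$ is empty in $I$. Then step 2 at $x$ deletes at most $2D-1$ particles and adds $2D$.
\end{itemize}
So each clean site gains at least one particle. Each other site of $B$ loses at most $4D$, and there are at most $(2D+1)s(A)$ such sites. Altogether
\[
W_{\eta^A}(I')\ge\lambda^{|B|-C_1s(A)}\,W_\eta(I).
\]

Given $A$ and $I'$, the set $I$ is determined except on the sites of $B$ and their bonds. These carry at most $8D|B|$ vertices. Summing over $I$ and dividing by $\Xi(\eta)$ gives (\ref{peierls}).
\end{proof}

\subsection{Control of the disorder}

We use the coarse graining estimate of Fisher, Fr\"ohlich and Spencer \cite{FFS}. As pointed out in \cite{DZ}, it requires only sub-Gaussian increments, and it then takes the following form.

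\begin{lemma}[\cite{FFS,DZ}]\label{L2}
Let $D\ge3$ and $\delta>0$. There is $\varepsilon>0$ with the following property. Let $(Y_S)$ be random variables indexed by the finite subsets of $\Zd$, with $Y_\emptyset=0$ and
\[
\Pr(|Y_S-Y_{S'}|>t)\le2\exp\Big(-\frac{t^2}{\varepsilon^2|S\triangle S'|}\Big)
\]
for all $S\ne S'$ and $t>0$. Then, with probability at least $1-\delta$, one has $|Y_A|\le|\partial A|$ for all $A\in\mathcal A$.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{P2}]
We check the increments. Since $(\eta^{S'})^{S\triangle S'}=\eta^S$, the difference $Y_S-Y_{S'}$ has the law of $Y_{S\triangle S'}$. Moreover $Y_S(\eta^S)=-Y_S(\eta)$. So $Y_S$ has mean zero conditionally on the edges that belong to sites outside $S$.

By (\ref{lip}) and $\lambda\ge2^k$, changing one $\eta_e$ changes $Y_S$ by at most $8D+4$. Reveal the $12D^2|S|$ variables belonging to $S$ one at a time. Each martingale increment equals $\eta_e-2^{-k}$ times a predictable factor of modulus at most $8D+4$. For $k\ge2$ and real $t$, the Kearns--Saul inequality \cite{KS} gives
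\[
E\,e^{t(\eta_e-2^{-k})}\le\exp\frac{t^2}{4\log(2^k-1)} .
\]
It follows that
\[
\Pr(|Y_S-Y_{S'}|>t)\le2\exp\Big(-\frac{c\,k\,t^2}{|S\triangle S'|}\Big).
\]
Apply Lemma \ref{L2} to $8D\,Y_S$. With probability tending to one as $k\to\infty$, uniformly in $\Lambda$, $o$ and $\lambda\ge2^k$,
\begin{equation}\label{good1}
Y_A\le|B|/4\qquad\text{for all }A\in\mathcal A .
\end{equation}

By the usual counting of Peierls contours, at most $e^{Cn}$ sets $A\in\mathcal A$ have $|B|=n$. For each of them, and $k$ large,
\[
\Pr\big(C_1s(A)>n/4\big)\le2^{(2D+1)n}\big(12D^22^{-k}\big)^{n/(4C_1)} .
\]
So, again with probability tending to one,
\begin{equation}\label{good2}
C_1s(A)\le|B|/4\qquad\text{for all }A\in\mathcal A .
\end{equation}
When (\ref{good1}) and (\ref{good2}) hold, the right side of (\ref{peierls}) is at most $\sum_{n\ge1}(e^C2^{8D-k/2})^n$. Therefore, for large $k$, the $E\omega$-probability that a given site of $\Lambda$ is spoiled or not plus is at most $1/(8D+2)$.

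An unspoiled plus site of $\Lambda$ holds a $+$ particle and has no $-$ particle on itself or on its bonds. Any other site has at most $4D$ particles of type $-$ there. If $n_\pm$ are the total particle numbers, we conclude that
\[
E\,\omega(n_+-n_-)\ge\Big(1-\frac{4D+1}{8D+2}\Big)|\Lambda|=\frac{|\Lambda|}2 .
\]
The left side is the derivative at $t=0$ of $E\log\Xi$ at the fugacities $e^{a\pm t}$. This function is convex in $t$, so it lies above its tangent. Letting $\Lambda\uparrow\Zd$ proves the proposition for $t\ge0$. The symmetry of $P$ gives $t<0$.
\end{proof}

\section{Further consequences of the representation}

\subsection{Proof of Theorem \ref{T3}}

Computing $\tau(G)$ when the degrees are at most $d$ is the set cover problem with sets of size at most $d$. Trevisan \cite{Trevisan} proved that it is NP-hard to approximate within a factor $\log d-O(\log\log d)$. For fixed $d$, choose $k$ with $2^{-k}d\le\frac12$. Then $\Phi(G)$ is built in polynomial time, whatever the sizes of the edges, and its degrees are two and three. By (\ref{cover}), an approximation of $E\,U$ within a factor $\gamma$ gives one of $\tau$ within a factor $2\gamma$. Taking $d$ large proves the first statement.

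On cubic graphs, $\tau$ is NP-hard to approximate within some factor larger than one \cite{AK}. The second statement thus follows from Proposition \ref{P4} below, with $h=2$, $d=3$ and $\varepsilon$ small. \qed

\subsection{Simulating a model without disorder}

Let $\Gamma$ be a graph with $m$ bonds and degrees between $1$ and $d$. Let its spins take $q\ge2$ values, and let each bond $b$ carry an arbitrary weight $\psi_b$, a function of its two spins with values in $[1/Q,Q]$. Put $Z_\Gamma=\sum_\sigma\prod_b\psi_b(\sigma)$.

\begin{proposition}\label{P3}
Given $p\ge3$, $d,q,Q$ and $\varepsilon>0$, the following holds for all large enough $\beta$. For every such $\Gamma$ there is a $\pm J$ block model, with $q^2$ blocks for each bond, such that
\[
|E\log Z-\log Z_0-\log Z_\Gamma|\le\varepsilon m .
\]
The size of each block is bounded independently of $\Gamma$. It depends on $\Gamma$ only through the weight of its bond and the degrees of the two ends.
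\end{proposition}

\begin{proof}
We take for $G$ the conflict graph of \cite{FGLSS}. Its vertices are the pairs $(b,\alpha)$, with $\alpha$ an assignment of the two spins of $b$. Two vertices are adjacent if they give different values to some spin. The degrees of $G$ are at most $d'=2dq^2$.

Let $\Xi_*$ be the partition function with all edges hard and fugacities $z\psi_b(\alpha)$. The allowed sets with $m$ particles correspond to the configurations $\sigma$, and every allowed set is contained in one of these. Hence
\[
z^mZ_\Gamma\le\Xi_*\le z^mZ_\Gamma\,(1+Q/z)^m .
\]
For large $z$, this shows that $\log\Xi_*$ is within $\varepsilon m/4$ of $m\log z+\log Z_\Gamma$. By (\ref{lip}), the soft edges change the expected logarithm by at most
\[
|\Ed|\,2^{-k}\log(1+zQ2^{kd'}),
\]
which is below $\varepsilon m/4$ for large $k$. Finally, by (\ref{pi}), the available values of $\log\pi_v$ form an arithmetic progression whose first term and step tend to zero as $\beta\to\infty$. So the $L_v$ can be chosen to put each $\log\lambda_v$ within $\varepsilon/(4q^2)$ of its target. Since $\log\Xi$ is $1$-Lipschitz in each $\log\lambda_v$, Proposition \ref{P1} gives the claim, with the factor $z^m$ included in the explicit prefactor.
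\end{proof}

To be precise about the normalization, $Z_0$ in Proposition \ref{P3} stands for $z^m$ times the prefactor in (\ref{pi}), where $z$ depends only on $Q$ and $\varepsilon$.

\section{The blocks for $K$-SAT}

For $K$-SAT we have no exact identity. We use instead a block with few states of energy zero and many states of energy one.

\begin{proposition}\label{P4}
Let $p\ge3$, $d,h\ge2$ and $\varepsilon>0$. There is a construction $G\mapsto\Phi(G)$ for $K$-SAT with $K=p$, defined when $G$ has edges of size $h$ and degrees at most $d$, such that
\[
|E\,U(\Phi(G))-\tau(G)|\le\varepsilon\,\tau(G).
\]
It has properties (i) and (iii) of Section 4, with constants that also depend on $\varepsilon$.
\end{proposition}

\begin{proof}
\emph{Chains.} Let $X$ be a set of $n\ge p$ spins. A chain on $X$ consists of clauses $C_1,\dots,C_n$ and of $n-1$ new auxiliary spins, the $i$-th of which is shared by $C_i$ and $C_{i+1}$. The other places in the clauses are filled with spins of $X$, in such a way that all of $X$ is used. This is possible because $p\ge3$.

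Fix $y\in\{\pm1\}^X$ and minimize over the auxiliary spins. For any $j$, they can be used to satisfy all the clauses other than $C_j$. So the minimum is zero if $y$ satisfies some clause. It is also zero if some auxiliary spin has the same sign in its two clauses, since that spin can satisfy both. Otherwise $n-1$ spins cannot satisfy $n$ clauses, and the minimum is one. In this last case we say that the chain \emph{hits} $y$.

A chain hits at most one $y$, and it hits each $y$ with the same probability $\rho_n\in(0,\frac12]$. For independent chains on $X$, the numbers of hits of the various $y$ are thus multinomial counts. Such counts are negatively associated, and so are the sums of independent families of them \cite{DR}. We use only the following consequence. If $g(y)$ are such sums, then for every $j$,
\begin{equation}\label{NA}
\Pr\big(\min_yg(y)>j\big)\le\prod_y\Pr(g(y)>j)\le\exp\Big(-\sum_y\Pr(g(y)\le j)\Big).
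\end{equation}

\emph{The construction.} We shall choose $\nu$ large, then $\delta$ small, then $n$ large. Give each vertex $v$ a set $X_v$ of $n$ spins. Put $m$ chains on $X_v$, where $m$ is the least integer with $2^n(1-\rho_n)^m\le\nu$, and let $c_v(y)$ be the number of them that hit $y$. With $\xi=m\rho_n$, we have
\begin{equation}\label{levels}
\frac\nu2\le\sum_y\Pr(c_v(y)=0)\le\nu,\qquad
\sum_y\Pr(c_v(y)=1)\ge\frac{\nu\xi}2 .
\end{equation}
Since $4^{-\xi}\le(1-\rho_n)^m\le\nu2^{-n}$, the mean $\xi$ tends to infinity with $n$.

For each edge $e$, put $m'$ chains on $\bigcup_{v\in e}X_v$, where $m'$ is the least integer with $(1-\rho_{hn})^{m'}\le\delta$. Let $c_e$ count their hits. At any given configuration, $c_e$ vanishes with probability between $\delta/2$ and $\delta$, and its mean is at most $\log(2/\delta)$. Properties (i) and (iii) hold by construction, and
\[
U=\min_y\Big(\sum_vc_v(y_v)+\sum_ec_e(y)\Big).
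\]

\emph{Lower bound.} Call $e$ soft if some configuration has $c_e=0$ and $c_v=0$ for all $v\in e$. By (\ref{levels}), this has probability at most $\nu^h\delta$. Take an optimal $y$. Select the vertices with $c_v(y_v)\ge1$, and one vertex from each edge that is soft or has $c_e(y)\ge1$. This is a cover, so
\[
E\,U\ge\tau(G)-\nu^h\delta\,|\Ed| .
\]

\emph{Upper bound.} Let $T$ be a cover of minimal size. Order the vertices with those of $T$ last, and assign each edge to its last vertex, which lies in $T$. Choose the $y_v$ in this order. At the vertex $v$, minimize
\[
g(y_v)=c_v(y_v)+\sum_{e\text{ assigned to }v}c_e ,
\]
with the earlier choices held fixed. The chains entering $g$ are independent of those choices. By (\ref{NA}) and (\ref{levels}),
\[
\Pr(\min g>1)\le\exp\big(-\tfrac12\nu\xi(\delta/2)^d\big).
\]
For a fixed $y_0$, the variable $g(y_0)$ is a sum of independent Bernoulli variables with total mean at most $\xi+d\log(2/\delta)$. The Cauchy--Schwarz inequality then gives
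\[
E\big[\min g\,;\ \min g>1\big]\le\big(E\,g(y_0)^2\big)^{1/2}\Pr(\min g>1)^{1/2}\longrightarrow0\qquad(n\to\infty).
\]
So a vertex of $T$ costs at most $1+o(1)$ on average. For $v\notin T$ we have $g=c_v$ and $\Pr(\min g>0)\le e^{-\nu/2}$, so its average cost is at most $e^{-\nu/2}+o(1)$. Therefore
\[
E\,U\le\tau(G)+|V|\big(e^{-\nu/2}+o(1)\big),
\]
uniformly in $G$. Since $|V|\le h|\Ed|\le hd\,\tau(G)$, choosing $\nu$, $\delta$ and $n$ in turn completes the proof.
\end{proof}

\section{Summary and conclusions}

For arity at least three, averaging over the signs does not erase the global geometry of a diluted model. On the block hypergraphs, the $p$-spin partition function is an explicit factor times that of a lattice gas, whose particles are the rigid blocks. The gas can order, and its order responds to features of the graph that no finite neighbourhood reveals. On graphs with long cycles this makes the free energy non-local, so no formula based only on local statistics can hold for all bounded degree hypergraphs. On periodic lattices of dimension three or more it produces first order transitions.

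These transitions concern the position of the rigid blocks, and we make no claim about replica symmetry breaking in these models. The construction uses short loops inside the blocks, clauses of at least three spins, and the energy gap provided by couplings of fixed modulus. We have not been able to dispense with any of the three. In particular, the argument does not decide whether the $\pm J$ model with pair interactions has a local free energy.

\end{document}
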